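# Beyond the Quadratic Speedup: Implicit Quantum Preconditioning in Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum mean estimation reduces simulation effort quadratically, and this reduction is optimal for smooth strongly convex simulation optimization in fixed dimension. We show that it is not the limit in general. We study the same model when the decision enters through an unknown, possibly singular, linear map. For dimension $d$, target expected objective gap $\varepsilon$, and coupling order $\kappa\in[0,1]$, we prove that the minimax quantum query complexity is $d\,\varepsilon^{-(2-\kappa)/2-o(1)}$ in every dimension. The minimax classical complexity is $\Theta(d^2\varepsilon^{-(5-\kappa)/2})$ once $d\ge\varepsilon^{-(5-\kappa)/2}$. The ratio of the accuracy exponents is therefore $5/2$ for independent outputs, three for $\kappa=1/2$, and four for $\kappa=1$. Our algorithm prepares a superposition of perturbations adapted to the unknown Hessian without estimating that Hessian.

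**Keywords:** simulation optimization; common random numbers; preconditioning; query complexity; super-quadratic quantum speedup

## 1. Introduction

Gradient-based simulation optimization estimates sensitivities by comparing noisy outputs at nearby decisions (Kiefer and Wolfowitz 1952, Spall 1992). Its efficiency depends on the perturbations. They should be short in directions where the system responds strongly, to control bias and variance. They should be long in directions where it responds weakly, so that the response is visible. In a model with many interacting decisions, these directions are rarely known.

Quantum mean estimation needs the square root of the number of replications used by classical averaging (Kothari and O'Donnell 2023). Cao et al. (2026) carry this saving through an entire optimization procedure. For smooth strongly convex objectives in fixed dimension, they prove that the optimal classical and quantum powers of $1/\varepsilon$ are $(3-\kappa)/2$ and $(3-\kappa)/4$. Here the coupling order $\kappa$ measures the variance reduction in paired outputs. The ratio is two for every coupling. Whether it can be larger matters, because error correction is expected to consume most of a quadratic speedup on early quantum computers (Babbush et al. 2021).

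Unknown geometry is a possible source of a larger ratio. A classical gradient estimate needs about $d$ different well-shaped perturbations, and constructing them amounts to learning a $d\times d$ matrix. A quantum gradient measurement needs only one well-shaped superposition. The difficulty is to prepare that superposition from noisy outputs without first learning the matrix.

We resolve this difficulty with quantum search with implicit preconditioning (QSIP). It uses a few superpositions adapted to one regularized Hessian to produce a superposition adapted to a much less regularized one. Up to a factor $\varepsilon^{-o(1)}$, the whole recursion costs no more than the final gradient measurement would cost if the geometry were known.

### 1.1. Related Work

For strongly convex objectives with higher-order smoothness, Zhang et al. (2026) prove that the classical dimension factor is $d^2$. Hong et al. (2026) obtain optimal Hessian-dependent rates as the budget tends to infinity, using an explicit estimate of the Hessian. We allow budgets too small for such an estimate. Our curvature conditions are versions of Hessian stability (Karimireddy et al. 2018) and generalized self-concordance (Bach 2010).

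Our gradient measurement follows Jordan (2005), Gilyén et al. (2019), and Cornelissen et al. (2022). For general convex objectives with noisy values, Chakrabarti et al. (2025) use $\widetilde O(d^3\varepsilon^{-5})$ queries. The method of Li and Zhang (2022), combined with mean estimation, uses $\widetilde O(d^4/\varepsilon)$. Sidford and Zhang (2023) and Marsden et al. (2025) assume sample gradients, which our oracle does not supply. Jordan's method gives large savings in $d$ when values are exact. To our knowledge, no earlier result gives matching minimax bounds with a more than quadratic gap in the accuracy exponent for convex optimization from noisy values.

The closest classical lower bound is that of Rajaraman and Han (2026) for Lipschitz convex objectives with independent noise. We borrow their idea of hiding the informative decisions near the graph of a Gaussian matrix and tracking Fisher information. We also need a continuous Hessian and coupled noise whose variance reveals information about that matrix. We handle these features with a different argument, which discloses the matrix one direction at a time.

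Several algorithmic ingredients are known. They are recursive preconditioning (Spielman and Teng 2014), chains of regularized matrices (Kapralov et al. 2017), inexact second-order Richardson iteration (Golub and Overton 1988), majority selection (Nemirovski and Yudin 1983), and squeezing by measurement and feedforward (Filip et al. 2005). The new step is a squeezing procedure for an unknown matrix that gains a factor $B$ in conditioning from $O(\log B)$ states and linear solves.

### 1.2. Main Contributions

Our first contribution is the quantum bound in Table 1, which is optimal in $d$ and optimal in $\varepsilon$ up to $\varepsilon^{-o(1)}$. It needs no strong convexity and no continuity of the sample responses. All queries are feasible.

Our second contribution is to determine the classical complexity in high dimension, for arbitrary adaptive algorithms. It exceeds the *square* of the quantum complexity by the factor $\varepsilon^{-(1+\kappa)/2+o(1)}$. Stronger coupling therefore enlarges the quantum advantage. For independent outputs, a polynomial excess persists for every polynomial relation between $d$ and $1/\varepsilon$.

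**Table 1.** Query bounds for expected objective gap $\varepsilon$ under unknown geometry.

| Method | Upper bound | Lower bound |
|---|---|---|
| Classical | $O(d^2\varepsilon^{-(5-\kappa)/2})$ | $\Omega(\min\{d^3,\ d^2\varepsilon^{-(5-\kappa)/2}\})$ |
| Quantum | $d\,\varepsilon^{-(2-\kappa)/2-o(1)}$ | $\Omega(d\,\varepsilon^{-(2-\kappa)/2})$ |

Section 2 describes the oracle and the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. The appendix analyzes the subroutines.

## 2. Gradient-Based Optimization with Quantum Probes

We minimize $f(x)=\mathbb E[Y(x,\xi)]$ over $\mathcal X=\{x\in\mathbb R^d:\|x\|\le2\}$. We assume that some minimizer $x_*$ has $\|x_*\|\le1$, and write $f_*=f(x_*)$. A classical query chooses $x,x'\in\mathcal X$ and returns a fresh coupled pair $Y(x,\xi),Y(x',\xi')$.

A quantum query applies a reversible simulator for this pair, its inverse, or a controlled version. The decisions are inputs to the simulator. Unlike the algorithm of Cao et al. (2026), ours places them in superposition. We count only simulator queries and idealize arithmetic as exact, so a vector register holds a state in $L^2(\mathbb R^d)$.

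### 2.1. Quantum Mean Estimation

We use the following result, which needs no prior bound on the variance. For continuous output laws we use it in the exact-arithmetic model, as Cao et al. (2026) do.

**Lemma 1** (Kothari and O'Donnell 2023, Theorem 1.1). *Given a reversible sampler with mean $\mu$ and standard deviation $s$, a quantum algorithm uses $O(n\log(1/\delta))$ queries and returns $\widehat\mu$ with $\mathbb P(|\widehat\mu-\mu|>s/n)\le\delta$.*

Applied coherently to paired differences, this algorithm implements the phase $\exp(\mathrm i dt[f(x+z)-f(x)])$ on a register holding $z$ (Lemma 2).

### 2.2. Probes

For a positive definite matrix $S$, let $\|v\|_S=(v^\top Sv)^{1/2}$. A register has position $X$ and momentum $P=-(\mathrm i/d)\nabla$. For a vector $O$ of observables and a state with purification $\psi$, define
$$|O|_S=\Big(\sum\nolimits_{a=1}^d\|(S^{1/2}O)_a\psi\|^2\Big)^{1/2}.$$
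When the components of $O$ commute, this is the root mean square $S$-norm of the measured vector. Whether or not they commute, $|\cdot|_S$ obeys the triangle inequality, and $|FO|_S\le\|S^{1/2}FS'^{-1/2}\|\,|O|_{S'}$ for every matrix $F$. For a locally Lipschitz $\Phi$ whose gradient grows at most linearly, the product rule gives
$$e^{-\mathrm id\Phi(X)}Pe^{\mathrm id\Phi(X)}=P+\nabla\Phi(X).\tag{1}$$

Informally, a probe for $S$ is a state in which both $|X|_S$ and $|P|_{S^{-1}}$ are small. The first bound controls bias and simulation variance. By (1), the second controls the error of a gradient measurement. The Gaussian $\psi_0(z)\propto e^{-d\|z\|^2/2}$ has $|X|_I^2=|P|_I^2=1/2$.

### 2.3. Implicit Preconditioning

Let $H=\nabla^2f(0)$ and $S_\tau=I+\tau H$. For $B=2^m$, we choose $0=\tau_0<\dots<\tau_J$ so that the unknown matrices $M_j=S_{\tau_j}$ satisfy $M_j\preceq M_{j+1}\preceq BM_j$. Each level $0\le j<J$ has four routines.

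- $\mathrm{Probe}_j$ prepares a probe for $M_j$. At level zero it returns $\psi_0$.
- $\mathrm{Grad}_j(x)$ measures $\nabla f(x)$ with one probe.
- $\mathrm{Mult}_j(\tau,v)$ approximates $S_\tau v$ from two gradient measurements.
- $\mathrm{Solve}_j(\tau,y)$ approximates $S_\tau^{-1}y$ for $\tau\in[\tau_j,\tau_{j+1}]$.

The last three routines have classical inputs and outputs. The solver starts from $v_0=v_{-1}=0$ and iterates
$$v_{k+1}=v_k+\theta^2(v_k-v_{k-1})+B^{-1}M_j^{-1}(y-S_\tau v_k),\qquad\theta=1-B^{-1/2}.\tag{2}$$
It applies $S_\tau$ by $\mathrm{Mult}_j$ and $M_j^{-1}$ by $\mathrm{Solve}_{j-1}(\tau_j,\cdot)$. No call is needed for $M_0=I$.

To define $\mathrm{Probe}_{j+1}$, write $M=M_j$, $M'=M_{j+1}$, and $D_i=M'+2^iM$. Take $m+2$ independent level-$j$ probes with observables $(X,P)$ and $(Z_i,Q_i)$, $0\le i\le m$. Let $V_i=X+2^{-i/2}Z_i$, and proceed as follows.

1. Use second differences of $f$ to apply, approximately, the phase $\exp(\mathrm id\sum_i\|V_i\|_{M'}^2/2)$.
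2. Measure each $2^{i/2}Q_i$, and call the outcome $h_i$.
3. Use $\mathrm{Solve}_j$ and $\mathrm{Mult}_j$ to compute
$$\widehat z=M'^{-1}h_0+\sum_{i=0}^{m-1}D_i^{-1}(h_{i+1}-h_i),\qquad\widehat p=M'\sum_{i=0}^mD_i^{-1}(h_i+2^iM\widehat z).\tag{3}$$
4. Translate the first register by $-\widehat z$ in position and $-\widehat p$ in momentum, and return it.

Register $i$ treats the directions in which $M'$ is about $2^i$ times $M$. The algorithm never identifies these directions.

**Algorithm 1 (QSIP).**

1. **Input** weights $t_1\le\dots\le t_K\le\tau_J$ and a step size $\eta$. Set $x_0=0$.
2. **Iterate** for $k=1,\dots,K$. Choose $j$ with $t_k\in[\tau_j,\tau_{j+1}]$, and set
$$x_k=x_{k-1}-\eta\,\mathrm{Solve}_j\big(t_k,\ x_{k-1}+t_k\mathrm{Grad}_j(x_{k-1})\big).$$
3. **Repeat** the run independently, replacing any $x_K\notin\mathcal X$ by zero.
4. **Return** the final iterate chosen by the majority rule of Lemma 4.

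## 3. Convergence Rate Analysis

Both assumptions involve the same unknown matrix $A$, which has $d$ columns and $\|A\|\le1$. The constants $\rho,L_1,L_2,\sigma,\kappa$ are known. We write $C$ for constants depending only on $\rho,L_1,L_2,\sigma$.

**Assumption 1.** The objective is $C^2$ near $\mathcal X$. For constants $0<\rho\le L_1$ and $L_2$, all $x,x'\in\mathcal X$, and all $v$,
$$\rho\|Av\|^2\le v^\top\nabla^2f(x)v\le L_1\|Av\|^2,\qquad|v^\top(\nabla^2f(x)-\nabla^2f(x'))v|\le L_2\|x-x'\|\,\|Av\|^2.$$

**Assumption 2.** For some $\kappa\in[0,1]$ and all $x,x'\in\mathcal X$, with the convention $0^0=1$,
$$\operatorname{Var}[Y(x,\xi)-Y(x',\xi')]\le\sigma^2\|A(x-x')\|^{2\kappa}.$$

For $A=I$, these are the assumptions of Cao et al. (2026). They continue to hold when a simulator from their class is evaluated at $Ax$. Independent outputs with bounded variance have $\kappa=0$. Indicators $\mathbf 1\{\xi\le p(Ax)\}$ with a shared uniform input and Lipschitz $p$ have $\kappa=1/2$.

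The logistic response $Y(x,\xi)=\log(1+e^{-\langle\xi,x\rangle})$, with a shared input and $\|\xi\|\le1$, is an example with $\kappa=1$. It satisfies both assumptions with $A^\top A=\mathbb E[\xi\xi^\top]$ and $(\rho,L_1,L_2,\sigma)=(1/10,1/4,1/10,1)$, however ill-conditioned this matrix is.

### 3.1. Quantum Search

Let $0<\varepsilon\le1/10$, $\chi=L_1/\rho$, and $\ell=\log(1/\varepsilon)$. Set
$$m=\lceil C_0\sqrt{\ell\log\ell}\,\rceil,\qquad B=2^m,\qquad\tau_j=B^j/(2L_1)\quad(j\ge1).$$
Let $J$ be the first index with $\tau_J\ge t_*:=5\chi/\varepsilon$. Then $J\le1+C\ell/m$. A sufficiently large $C_0$ therefore makes $m$ exceed any given constant and ensures
$$m^{3J}\le B,\qquad\ell\le m^2.\tag{4}$$
Take $\eta=1/\chi$, $\gamma=1/(8\chi^3)$, $t_0=\min\{t_*,1/(2L_1\chi)\}$, and $t_k=\min\{t_*,(1+\gamma)t_{k-1}\}$. The weights reach $t_*$ after $K=O(\ell)$ steps. We use $O(\ell)$ runs.

**Theorem 1.** *Under Assumptions 1 and 2, for every $d\ge1$, QSIP queries only points of $\mathcal X$ and returns $\widehat x$ with $\mathbb E[f(\widehat x)-f_*]\le\varepsilon$. Its number of queries is always at most*
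$$d\,\varepsilon^{-(2-\kappa)/2}\exp\big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big).$$

**Proof of Theorem 1.** Lemmas 3, 5, and 6 establish the guarantees of all four routines by induction on $j$.

*Accuracy.* Let $x(t)$ minimize $\Psi_t(x)=\|x\|^2/2+tf(x)$ on $\mathcal X$. Comparison with $x_*$ gives $\|x(t)\|\le1$, so $\nabla\Psi_t(x(t))=0$. Assumption 1 gives $S_t/\chi\preceq\nabla^2\Psi_t\preceq\chi S_t$. Hence $\|x-x(t)\|_{S_t}$ and $\|\nabla\Psi_t(x)\|_{S_t^{-1}}$ agree within a factor $\chi$. Moreover, the exact update $x-\eta S_t^{-1}\nabla\Psi_t(x)$ contracts $\|x-x(t)\|_{S_t}$ by $1-\chi^{-2}$.

We claim that $\|x_k-x(t_k)\|_{S_{t_k}}\le1/2$ as long as all calls succeed. This also gives $\|x_k\|\le3/2$. The claim holds at $k=0$ because $\|\nabla f(0)\|\le L_1$. For the induction step, note that $\nabla\Psi_{t_k}(x(t_{k-1}))=(1-t_k/t_{k-1})x(t_{k-1})$. Therefore
$$\|x_{k-1}-x(t_k)\|_{S_{t_k}}\le\frac{1+\gamma}2+\chi\gamma\le\frac12+\frac3{16\chi^2}.$$
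The exact update reduces this to at most $1/2-5/(16\chi^2)$. The input to the solver has $S_{t_k}^{-1}$-norm at most $2\chi$. By Lemmas 3 and 5, the computed update is within $3B^{-6}$ of the exact one. This proves the claim.

A run fails with probability at most $C\ell/B\le1/4$. By Hoeffding's inequality and Lemma 4, the selected point has $\|\widehat x-x(t_*)\|_{S_{t_*}}\le2$, except with probability $\varepsilon/(9L_1)$. In that case $\Psi_{t_*}(\widehat x)\le\Psi_{t_*}(x_*)+2\chi$, so the gap is at most $(1/2+2\chi)/t_*\le\varepsilon/2$. The gap never exceeds $9L_1/2$ on $\mathcal X$. Its expectation is thus at most $\varepsilon$.

*Query count.* Let $G_j=dB^{66+j(1-\kappa/2)}$. Let $T_j$ be the larger of the costs of $\mathrm{Probe}_j$ and $\mathrm{Solve}_{j-1}$, with $T_0=0$. Lemmas 3, 5, and 6 give
$$T_{j+1}\le m^4\sqrt B\,(T_j+G_j).$$
Since $\kappa\le1$, we have $G_{j+1}\ge\sqrt B\,G_j$. Induction and (4) yield $T_j+G_j\le(2m^4)^jG_j\le B^2G_J$ for $j\le J$. All runs and the final selection cost $O(\ell^3)B^2G_J$. Because $B^J\le CB/\varepsilon$, this is at most $dB^{70}\varepsilon^{-(2-\kappa)/2}$. ∎

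### 3.2. Classical Search

The classical upper bound uses the spherical estimator of Flaxman et al. (2005).

**Theorem 2.** *Under Assumptions 1 and 2, a classical algorithm attains expected gap $\varepsilon\in(0,1)$ with $O(d^2\varepsilon^{-(5-\kappa)/2})$ queries.*

**Proof of Theorem 2.** For $\|x\|\le1$, $0<c\le1$, and $U$ uniform on the unit sphere, let
$$g=\frac d{2c}[Y(x+cU,\xi)-Y(x-cU,\xi')]U.$$
Then $\mathbb E\|g\|^2\le Cd^2c^{2\kappa-2}$. By the divergence theorem, $\mathbb Eg=\mathbb E\nabla f(x+cU')$ with $U'$ uniform on the unit ball. Polarizing Assumption 1 and using $\mathbb EU'=0$, we obtain $|\langle\mathbb Eg-\nabla f(x),v\rangle|\le L_2c^2\|Av\|/2$. With $v=x-x_*$, this gives
$$\langle\mathbb Eg,v\rangle\ge f(x)-f_*+\frac\rho2\|Av\|^2-\frac{L_2c^2}2\|Av\|\ge f(x)-f_*-\frac{L_2^2c^4}{8\rho}.$$
Run $N$ gradient steps of size $\eta$ from zero, projecting onto the unit ball. Summing the recursion for $\mathbb E\|x_k-x_*\|^2$ bounds the expected gap of the average iterate by $1/(2\eta N)+C\eta d^2c^{2\kappa-2}+Cc^4$. Take $c$ to be a small multiple of $\varepsilon^{1/4}$ and $\eta=c^{1-\kappa}/(d\sqrt N)$. ∎

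## 4. Query Lower Bounds

Fix $(\rho,L_1,L_2,\sigma)=(1,3,1,2)$. Let $N^C$ and $N^Q$ be the smallest classical and quantum query budgets that guarantee an output in $\mathcal X$ with expected gap at most $\varepsilon$ under Assumptions 1 and 2.

**Theorem 3.** *There are absolute constants $\varepsilon_0,d_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\kappa\in[0,1]$,*
$$N^Q=\Omega(d\,\varepsilon^{-(2-\kappa)/2})\quad\text{for }d\ge1,\qquad N^C=\Omega(\min\{d^3,d^2\varepsilon^{-(5-\kappa)/2}\})\quad\text{for }d\ge d_0.$$
*If also $\kappa=0$, $d\ge d_0$, and $e^{-d/20}\le\varepsilon\le d^{-2/5}$, then $N^C=\Omega(d^{11/5}\varepsilon^{-2})$. At $\kappa=0$, the classical bounds hold with independent Gaussian noise.*

**Proof of Theorem 3.** *Quantum queries.* For $\nu\in\{-1,1\}^d$ and $0<\gamma\le1/4$, let $\xi=(I,Z)$ have law $\mathbb P(I=i,Z=z)=(1+z\nu_i\gamma)/(2d)$, where $z=\pm1$. This law is prepared from a uniform index by one rotation controlled on $i$. Cao et al. (2026, proof of Theorem 3) show that recovering every $\nu$ with expected Hamming error at most $d/8$ needs $\Omega(d/\gamma)$ calls to this rotation. Their bound allows inverse and controlled calls and arbitrary operations between calls.

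Take $\alpha=128\varepsilon$, $\gamma=\alpha^{1-\kappa/2}$, $A=\sqrt\alpha\,I$, and, with a shared input,
$$Y(x,\xi)=\alpha\|x\|^2-\tfrac12\alpha^{\kappa/2}\sqrt d\,x_IZ.$$
Then $f(x)-f_*=\alpha\|x-\nu/(4\sqrt d)\|^2$. The paired variance is at most $\alpha^\kappa\|x-x'\|^2/4\le4\|A(x-x')\|^{2\kappa}$, so both assumptions hold. If the expected gap is at most $\varepsilon$, the signs of the output have expected Hamming error at most $d/8$. Each query uses one rotation, even at superposed decisions. This proves the quantum bound.

*Classical instances.* Let $n=\lfloor d/2\rfloor$ and write $x=(a,b)\in\mathbb R^n\times\mathbb R^n$, ignoring any remaining coordinate. Draw $W\in\mathbb R^{n\times n}$ and $u\in\mathbb R^n$ with independent $\mathrm N(0,1/n)$ entries. Let $\alpha=1024\varepsilon$. Choose $\beta,w\in(0,1]$ with $\beta w^2=C_1\sqrt\alpha$, where $C_1$ is a large constant. When $\kappa>0$, we require $\beta=1$.

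Let $\phi:\mathbb R^n\to[0,1]$ be a radial function with a fixed smooth profile that equals one near zero and vanishes outside the unit ball. With $t(x)=(b-Wa)/4$, define
$$Ax=(\sqrt\alpha\,a,\ \beta t(x)),\qquad f(x)=\|Ax\|^2-h(x),\qquad h(x)=\frac\alpha4\langle u,a\rangle\,\phi(t(x)/w).$$
The event $\mathcal E=\{\|W\|\le3,\|u\|\le2\}$ has probability at least $1-2e^{-n/2}$. On $\mathcal E$ we have $\|A\|\le1$. With $\vartheta=\sqrt\alpha/(\beta w)=w/C_1$, the product rule gives, on $\mathcal X$,
$$|D^2h[v,v]|\le C(\vartheta+\vartheta^2)\|Av\|^2,\qquad|D^3h[v,v,v']|\le\frac{C(\vartheta+\vartheta^2)}w\|Av\|^2\|v'\|.$$
Thus Assumption 1 holds on $\mathcal E$ for large $C_1$. The gradient vanishes at $x_*=(u,Wu)/8$, which has norm below one. Hence
$$f(x)-f_*\ge\frac\alpha{128}\|8a-u\|^2\quad\text{on }\mathcal E.\tag{5}$$

Let $s=\|A(x-x')\|$. The two outputs have additive, jointly Gaussian noise, each with variance $1/2$. The correlation is $e^{-s^{2\kappa}}$ if $\kappa>0$ and zero if $\kappa=0$. Their sum and difference are independent, with variances $v_\pm=1\pm e^{-s^{2\kappa}}$ in the first case and $v_\pm=1$ in the second. Assumption 2 follows.

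*Disclosures.* Fix an algorithm with $N$ queries. We enlarge its history for the analysis. We maintain an orthogonal projection $\Pi$ on $\mathbb R^n$, initially the identity, such that $W(I-\Pi)$ and $(I-\Pi)u$ have been disclosed.

Before a query $(x,x')$ is answered, we screen the three vectors $x$, $x'$, and $x-x'$ in turn. To screen $(a,b)$ with $\Pi a\ne0$, let
$$e=\frac{\Pi a}{\|\Pi a\|},\qquad y=\frac{b-W(I-\Pi)a}{\|\Pi a\|},\qquad r=\|We-y\|=\frac{\|b-Wa\|}{\|\Pi a\|}.$$
The history determines $e$ and $y$. Toss a coin with success probability $p(r)=\operatorname{sech}^2(n(r-1/4)_+/2)$ and record the result. On success, disclose $We$ and $\langle u,e\rangle$, and replace $\Pi$ by $\Pi-ee^\top$. Failure implies $r>1/4$. Therefore, when the query is answered, each of the three vectors $z=(a,b)$ satisfies
$$\|\Pi a\|\le16\|t(z)\|.\tag{6}$$
Let $R$ be the total number of disclosures.

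*Information in one observation.* We measure Fisher information only in undisclosed directions, using $\partial_W=(\nabla_W\,\cdot)\Pi$ and $\partial_u=\Pi\nabla_u$. Matrix derivatives carry the Frobenius norm. A coin has no information about $u$. Its information about $W$ is $p'^2/[p(1-p)]=n^2p$ for $r>1/4$, and zero otherwise. All coins together contribute at most $n^2\mathbb ER$ in expectation.

A Gaussian with mean $\mu$ and variance $v$ has information $\|\partial\mu\|^2/v+\|\partial\log v\|^2/2$. Let $\Gamma=1+\|W\|+\|u\|$, so $\mathbb E\Gamma^2\le C$. Differentiation gives
$$\partial_uf(x)=-\frac\alpha4\phi(t/w)\Pi a,\qquad\partial_Wf(x)=-\frac14k(x)(\Pi a)^\top,$$
where $k(x)=2\beta^2t-\alpha\langle u,a\rangle\nabla\phi(t/w)/(4w)$. We have $\|k(x)\|\le C\Gamma\beta^2$, and (6) gives $\|\partial_uf(x)\|\le4\alpha w$. For $\kappa=0$, the information in one query is therefore at most
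$$C\Gamma^2\beta^4\ \text{ about }W,\qquad C\alpha^2w^{2-2\kappa}\ \text{ about }u.\tag{7}$$

Now let $\kappa>0$, so $\beta=1$. We may assume $s>0$, since otherwise the difference is identically zero. We have $\|k(x)-k(x')\|\le C\Gamma s$. Applying (6) to $x-x'$, and to an endpoint at which $\phi$ is nonzero if there is one, gives
$$\|\partial_W(f(x)-f(x'))\|\le C\Gamma\min\{1,s\},\qquad\|\partial_u(f(x)-f(x'))\|\le C\alpha\min\{w,s\}.$$
It also gives $\|\partial_W\log s\|\le4$. Finally, $v_+\ge1$, $v_-\ge\min\{1,s^{2\kappa}\}/2$, and $|\mathrm d\log v_\pm/\mathrm d\log s|\le2$. Thus (7) holds in this case too.

*Accumulated information.* Let $L(W,u)$ be the product of the likelihoods of all coins and outputs so far, with the history held fixed. Let $Z_W=\nabla_W\log L$ and $Z_u=\nabla_u\log L$ at the true parameters. Each observation adds a score with conditional mean zero. It therefore raises $\mathbb E\|Z_W\Pi\|^2$ by its expected information. A disclosure lowers $\|Z_W\Pi\|^2$ by $\|Z_We\|^2$. The same statements hold for $\Pi Z_u$.

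Summing over disclosures, and writing "end" for final values, we obtain
$$\mathbb E\sum\|Z_We\|^2\le n^2\mathbb ER+CN\beta^4,\tag{8}$$
$$\mathbb E\sum\langle Z_u,e\rangle^2+\mathbb E\|\Pi Z_u\|_{\rm end}^2\le CN\alpha^2w^{2-2\kappa}.\tag{9}$$

Given the history, the undisclosed coordinates have density proportional to $L(W,u)\exp(-n(\|W\Pi\|_F^2+\|\Pi u\|^2)/2)$. This follows by induction from Bayes' rule, because the history determines each disclosed direction. The function $L$ is bounded and $C^1$ with a polynomially bounded gradient, so we may integrate by parts.

Let $\mathbb E'$ denote expectation given the history just after a successful coin and before its disclosure. Let $\omega=We-\mathbb E'[We]$. Integration by parts gives
$$n=\mathbb E'\langle\omega,nWe-Z_We\rangle\le2n\,\mathbb E'\|\omega\|^2+\frac{\mathbb E'\|Z_We\|^2}{4n}.$$
Since $\mathbb E'\|\omega\|^2\le\mathbb E'r^2$, we have $\mathbb E'\|Z_We\|^2\ge4n^2(1-2\mathbb E'r^2)$. For $r\ge1/2$ and $n\ge4$, we have $r^2p(r)\le e^{-n/4}$. Hence the sum of $r^2$ over disclosures has expectation at most $\mathbb ER/4+3Ne^{-n/4}$. Substituting into (8) yields
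$$\mathbb ER\le CN(\beta^4/n^2+e^{-n/4}).\tag{10}$$

Similarly, $1=\mathbb E'[\langle u,e\rangle\langle nu-Z_u,e\rangle]$, which implies
$$\mathbb E'\langle u,e\rangle^2\le\frac2n+\frac{\mathbb E'\langle Z_u,e\rangle^2}{n^2}.$$
Let $\bar u$ be the final posterior mean of $u$. Its disclosed coordinates are the values $\langle u,e\rangle$. One more integration by parts shows that $\Pi\bar u$ is the posterior mean of $\Pi Z_u/n$. By (9) and (10),
$$\mathbb E\|\bar u\|^2\le CN\Big(\frac{\beta^4}{n^3}+e^{-n/4}+\frac{\alpha^2w^{2-2\kappa}}{n^2}\Big).\tag{11}$$

*Conclusion.* Suppose that the algorithm attains gap $\varepsilon$, and let $\widehat a$ be the first block of its output. By (5), the event $\mathcal E$ contributes at most $1/8$ to $\mathbb E\|8\widehat a-u\|^2$. Its complement contributes at most $1/8$ for large $n$. On the other hand, $\mathbb E\|8\widehat a-u\|^2\ge1-\mathbb E\|\bar u\|^2$. The right side of (11) is therefore at least $3/4$.

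Taking $\beta=1$ gives $w^2=C_1\sqrt\alpha$ and the first classical bound. For the second, take $\beta=d^{1/5}\sqrt\varepsilon$, so that $w^2=32C_1d^{-1/5}$. In the stated range, all three terms in parentheses in (11) are $O(\varepsilon^2d^{-11/5})$. ∎

For small $\varepsilon$ and $d\ge\varepsilon^{-(5-\kappa)/2}$, Theorems 1–3 give
$$N^C=(N^Q)^2\,\varepsilon^{-(1+\kappa)/2+o(1)}.$$
The ratio $(5-\kappa)/(2-\kappa)$ concerns the accuracy exponents, while the dimension factors are related quadratically. The total counts are still separated by more than a square. For example, $\kappa=1$ and $\varepsilon=d^{-1/2}$ give $N^C=\Theta(d^3)$ and $N^Q=d^{5/4+o(1)}$. For $\kappa=0$ and $\varepsilon=d^{-p}$ with any fixed $p>0$, we have $N^C/(N^Q)^2\ge d^{\min\{p/2,1/5\}-o(1)}$.

## 5. Conclusions

Quantum access to a simulator offers two separate savings. It estimates means faster, and it allows perturbations to be adapted to a Hessian that has not been learned. Together they give a super-quadratic separation in convex simulation optimization, reaching a factor of four in the accuracy exponent under the strongest coupling.

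These are asymptotic query bounds, and the subpolynomial factor in Theorem 1 is large. We have not determined whether that factor can be removed, what the classical complexity is in low dimension, or whether the separation extends to all Lipschitz convex objectives.

## Appendix. Proofs of Auxiliary Results

We use the parameters of Section 3.1 and fix $0\le j<J$. Factors $C$ and fixed powers of $m$ are absorbed into powers of $B$. Write $\|v\|_j=\|v\|_{M_j}$ and $\|y\|_{j*}=\|y\|_{M_j^{-1}}$.

Since $0\preceq H\preceq L_1I$, we have $M_j\preceq M_{j+1}\preceq BM_j$. Hence $\rho\tau_{j+1}A^\top A\preceq BM_j$. For $x\in\mathcal X$ and $\tau\le\tau_{j+1}$, Assumption 1 then gives
$$\|Av\|^2\le2\chi B^{-j}\|v\|_j^2,\qquad\tau\|\nabla^2f(x)v\|_{j*}\le CB\|v\|_j,\qquad\tau\|(\nabla^2f(x)-H)v\|_{j*}\le CB\|x\|\|v\|_j.\tag{12}$$

A *level-$j$ probe* is a state within trace distance $\delta_j=m^{2j}B^{-2}$ of an *ideal* state, meaning one with
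$$|X|_{M_j}\le q_j,\qquad|P|_{M_j^{-1}}\le q_j,\qquad q_j=m^{3j}.$$
By (4), $q_j\le B$ and $\delta_j\le1/B$. The state $\psi_0$ is a level-zero probe.

Every call uses fresh registers. Guarantees stated for inputs of norm at most one extend by rescaling to any known norm bound, and the error scales with that bound. If $\|x\|>3/2$, then $\mathrm{Grad}_j(x)$ returns zero without querying. Thus all queries remain feasible after a failed call.

**Lemma 2.** *Let $\|x\|\le3/2$ and $|t|\le B^{61}\tau_{j+1}$. There is a unitary controlled on $z$ that uses at most $G_j$ queries and has the following property. Whenever $\|z\|_j\le1/2$, it maps the workspace state $|0\rangle$ to within $B^{-3}$ of $e^{\mathrm idt[f(x+z)-f(x)]}|0\rangle$.*

**Proof of Lemma 2.** Do nothing if $\|z\|>1/2$. Otherwise, run Lemma 1 on the paired difference with measurements deferred, apply $e^{\mathrm idt\widehat\mu}$, and reverse the estimation. With $\mu=f(x+z)-f(x)$, the squared error is $\mathbb E|e^{\mathrm idt\widehat\mu}-e^{\mathrm idt\mu}|^2$.

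By (12), the standard deviation is at most $CB^{-j\kappa/2}$ when $\|z\|_j\le1/2$. Taking $\delta=B^{-6}/8$ and $n=\lceil CB^3d|t|B^{-j\kappa/2}\rceil$ makes the squared error at most $B^{-6}$. The cost is $O(mn)\le G_j$. ∎

We use two observations with this lemma. First, suppose that a controlled unitary is within $\delta$ of a phase on a set that the position misses with probability at most $p$. Then the two output states are within trace distance $\delta+2\sqrt p$, however the phase is defined outside the set.

Second, suppose that a function has gradient bounded by one in $\|\cdot\|_{j*}$ on an ellipsoid. Then it is 1-Lipschitz there in $\|\cdot\|_j$. By McShane's extension, it extends to $\mathbb R^d$ with the same gradient bound almost everywhere.

**Lemma 3.** *For $\|x\|\le3/2$, the routine $\mathrm{Grad}_j(x)$ uses one level-$j$ probe and at most $G_j$ queries. Except with probability $5\delta_j$, its output satisfies $\tau_{j+1}\|\widehat g-\nabla f(x)\|_{j*}\le B^{-25}$. For $\|v\|_j\le1$ and $\tau\le\tau_{j+1}$, the routine $\mathrm{Mult}_j(\tau,v)$ uses two such calls. Except with probability $10\delta_j$, it returns $S_\tau v$ with error at most $B^{-11}$ in $\|\cdot\|_{j*}$.*

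**Proof of Lemma 3.** Use Lemma 2 to apply $e^{\mathrm id\Phi}$ to the probe, where
$$\Phi(z)=B^{61}\tau_{j+1}[f(x+B^{-33}z)-f(x)]=B^{28}\tau_{j+1}\langle\nabla f(x),z\rangle+\mathcal R(z).$$
On $\|z\|_j\le B^3$, (12) gives $\|\nabla\mathcal R\|_{j*}\le C/B\le1$. Extend $\mathcal R$ from this ellipsoid. An ideal probe misses the ellipsoid with probability at most $B^{-4}$. Replacing the probe and the phase by their ideal versions thus costs at most $\delta_j+3B^{-2}$ in trace distance.

Measure $P$ and divide by $B^{28}\tau_{j+1}$ to obtain $\widehat g$. By (1), the error before division has root mean square at most $B+1$ in $\|\cdot\|_{j*}$. It exceeds $2B^2$ with probability at most $B^{-2}$. This proves the first claim.

For the product, return $v+\tau B^{13}[\mathrm{Grad}_j(B^{-13}v)-\mathrm{Grad}_j(0)]$. By (12), its error is at most $CB^{-12}+2B^{-12}\le B^{-11}$. ∎

**Lemma 4.** *Let $S=S_\tau$ with $\tau\in[\tau_j,\tau_{j+1}]$, and let $r>0$ be known. Suppose that more than half of $k$ given vectors are within $r$ of an unknown $v_*$ in $\|\cdot\|_S$. With $O(k^2\log(2k/\delta))G_j$ queries, we can select one within $4r$ of $v_*$, except with probability $\delta$.*

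**Proof of Lemma 4.** We first construct a test that accepts $v$ if $\|v\|_S\le2$ and rejects it if $\|v\|_S>3$. Reject immediately if $\|v\|>2$. Otherwise, consider
$$\|v\|^2+\tau B^2[f(v/B)+f(-v/B)-2f(0)].$$
By Assumption 1, this differs from $\|v\|_S^2$ by at most $\|v\|_S^2/10$. By (12), its simulation estimate has standard deviation at most $CB^{3+j(1-\kappa/2)}(1+\|v\|_S^2)$. Lemma 1 with $n=\lceil B^{4+j(1-\kappa/2)}\rceil$ estimates it within $(1+\|v\|_S^2)/10$. Accepting when the estimate is at most five gives the required test.

Test every pairwise difference divided by $r$, with failure probability $\delta/k^2$ each. Select a vector accepted with more than half of the list. Every good vector qualifies, and every qualifying vector is within $3r$ of a good one. ∎

**Lemma 5.** *Let $S=S_\tau$ with $\tau\in[\tau_j,\tau_{j+1}]$, and let $\|y\|_{S^{-1}}\le1$. Except with probability $B^{-2}$, the routine $\mathrm{Solve}_j(\tau,y)$ returns $S^{-1}y$ with error at most $B^{-6}$ in $\|\cdot\|_S$. It uses $O(m^2\sqrt B)$ calls to $\mathrm{Mult}_j$ and $\mathrm{Solve}_{j-1}$, and $O(m^3)G_j$ further queries.*

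**Proof of Lemma 5.** Run (2) until the first $n$ with $\theta^n\le B^{-9}$. Then $n=O(m\sqrt B)\le B$. Let $\epsilon_k=v_k-S^{-1}y$, and let $e_k$ be the error made in computing step $k$. We have
$$\epsilon_{k+1}=2\theta T\epsilon_k-\theta^2\epsilon_{k-1}+e_k,\qquad T=\frac{(1+\theta^2)I-M_j^{-1}S/B}{2\theta}.$$
The matrix $T$ is self-adjoint in the $S$ inner product and has spectrum in $[0,1]$. With $U_k$ denoting the Chebyshev polynomials of the second kind,
$$\epsilon_k=\theta^kU_k(T)\epsilon_0-\theta^{k+1}U_{k-1}(T)\epsilon_{-1}+\sum_{l<k}\theta^{k-1-l}U_{k-1-l}(T)e_l.$$
Recall that $|U_k|\le k+1$ on $[-1,1]$. If $\|e_l\|_S\le\theta^{l+1}/B$ for all $l<k$, it follows that $\|\epsilon_k\|_S\le4B\theta^k$.

We verify the bound on $e_k$ by induction, assuming that all calls succeed. For $k<n$, we have $\|v_k\|_j\le5B$. The product therefore has error at most $5B^{-10}\le5\theta^k/B$. The computed residual has $j*$-norm at most $4B^{3/2}\theta^k+5\theta^k/B\le B^2\theta^k$. Calling $\mathrm{Solve}_{j-1}$ with this bound adds an error of at most $B^{-4}\theta^k$ in $\|\cdot\|_j$. Hence
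$$\|e_k\|_S\le B^{-1/2}(5/B+B^{-4})\theta^k\le\theta^{k+1}/B.$$

Thus $\|\epsilon_n\|_S\le B^{-7}$, except with probability $n(10\delta_j+B^{-2})\le1/4$. Repeat the iteration $O(m)$ times and apply Lemma 4 with $r=B^{-7}$ and $\delta=B^{-2}/2$. ∎

**Lemma 6.** *The routine $\mathrm{Probe}_{j+1}$ returns a level-$(j+1)$ probe. It uses $O(m)$ calls to $\mathrm{Probe}_j$, $\mathrm{Mult}_j$, and $\mathrm{Solve}_j$, and $O(m)G_j$ further queries.*

**Proof of Lemma 6.** Use the notation of Section 2.3, and write $q=q_j$.

*The phase.* In step 1, use Lemma 2 twice for each $i$ to apply $e^{\mathrm id\Phi(V_i)}$, where
$$\Phi(v)=\tfrac12\|v\|^2+\tfrac12\tau_{j+1}B^{16}[f(B^{-8}v)+f(-B^{-8}v)-2f(0)]=\tfrac12\|v\|_{M'}^2+\mathcal R(v).$$
On $\|v\|_j\le2B^3$, (12) gives $\|\nabla\mathcal R\|_{j*}\le C/B\le1$. Extend $\mathcal R$ from this ellipsoid. For ideal inputs, each $V_i$ misses the ellipsoid with probability at most $B^{-4}$, and the phases do not change the law of the positions. Replacing all inputs and phases by ideal ones costs at most $(m+2)\delta_j+4(m+1)B^{-2}$ in trace distance.

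We express all later observables as operators on the ideal input state. By (1), the measured vectors and the new momentum of the first register are
$$h_i=M'V_i+2^{i/2}\widetilde Q_i,\qquad P'=\widetilde P+M'\sum\nolimits_iV_i,$$
where $\widetilde Q_i=Q_i+2^{-i/2}\nabla\mathcal R(V_i)$ and $\widetilde P=P+\sum_i\nabla\mathcal R(V_i)$. These satisfy $|\widetilde Q_i|_{M^{-1}}\le2q$ and $|\widetilde P|_{M^{-1}}\le(m+2)q$.

The $h_i$ commute with one another, with $X$, and with $P'$, since they refer to different registers after the phase. With exact translations, the output therefore has position size $|X-\widehat z|_{M'}$ and momentum size $|P'-\widehat p|_{M'^{-1}}$.

*Position.* Write $\widehat z=\sum_{i=0}^mF_ih_i$, where
$$F_0=M'^{-1}-D_0^{-1},\qquad F_i=D_{i-1}^{-1}-D_i^{-1}\quad(0<i<m),\qquad F_m=D_{m-1}^{-1}.$$
Since $\sum_iF_i=M'^{-1}$,
$$\widehat z-X=\sum\nolimits_iF_i\big(2^{-i/2}M'Z_i+2^{i/2}\widetilde Q_i\big).$$
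All matrices here are functions of $H$. On an eigenvector of $H$, let $k\in[1,B]$ be the eigenvalue of $M^{-1}M'$. The eigenvalue $c_i$ of $MF_i$ equals, in the three cases above,
$$\frac1{k(k+1)},\qquad\frac{2^{i-1}}{(k+2^{i-1})(k+2^i)},\qquad\frac1{k+2^{m-1}}.$$
In each case, $0\le c_i\le4\cdot2^i/(k+2^i)^2$. Thus $c_i2^{-i/2}k^{3/2}\le4$ and $c_i2^{i/2}k^{1/2}\le4$. These are the factors multiplying $|Z_i|_M$ and $|\widetilde Q_i|_{M^{-1}}$, so
$$|\widehat z-X|_{M'}\le12(m+1)q.$$

*Momentum.* Let $\widehat v_i=D_i^{-1}(h_i+2^iM\widehat z)$. Direct substitution gives
$$\widehat v_i-V_i=2^{i/2}D_i^{-1}(\widetilde Q_i-MZ_i)+2^iD_i^{-1}M(\widehat z-X).$$
We have $\sqrt{2^ik}/(k+2^i)\le1/2$ and $2^i/(k+2^i)\le1$. Hence $|\widehat v_i-V_i|_{M'}\le2q+12(m+1)q$. Since $\widehat p-P'=M'\sum_i(\widehat v_i-V_i)-\widetilde P$, we obtain
$$|\widehat p-P'|_{M'^{-1}}\le Cm^2q.$$

*Computing the translations.* We have $|h_i|_{M^{-1}}\le4B^2$. Thus $\|h_i\|_{j*}\le4B^3$ for all $i$, except with probability $(m+1)B^{-2}$. Each $D_i/(1+2^i)$ equals $S_\tau$ for a known $\tau\in[\tau_j,\tau_{j+1}]$. Formula (3) therefore takes $2m+2$ solves and two products. We divide by $1+2^i$ before each solve involving $D_i$.

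Between the norms $\|\cdot\|_j$ and $\|\cdot\|_{j*}$, the maps $M$, $M'^{-1}$, and $(1+2^i)D_i^{-1}$ have norm at most one. The map $M'$ has norm at most $B$ and is applied last. All inputs consequently have norm at most $Cm^2B^3\le B^4$, and each successful call errs by at most $B^{-2}$. The total errors are at most $CmB^{-3/2}\le1$ for $\widehat z$ in $\|\cdot\|_{M'}$, and $Cm^2/B\le1$ for $\widehat p$ in $\|\cdot\|_{M'^{-1}}$.

These bounds fail with probability at most $Cm\delta_j$. Define the ideal output by using the exact translations on that event and the computed ones otherwise. Given the $h_i$, the computation is independent of the first register. The ideal output thus has position and momentum sizes at most $Cm^2q+1\le q_{j+1}$. Its trace distance from the actual output is at most $Cm\delta_j\le\delta_{j+1}$. ∎

## References

Babbush R, McClean JR, Newman M, Gidney C, Boixo S, Neven H (2021) Focus beyond quadratic speedups for error-corrected quantum advantage. *PRX Quantum* 2:010103.

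Bach F (2010) Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4:384–414.

Cao H, Hu J-Q, Hu M, Wang Q (2026) Beyond classical minimax rates: Quantum sampling in gradient-based simulation optimization. arXiv:2611.32004.

Chakrabarti S, Herman D, Watkins J, Fontana E, Augustino B, Kim JL, Pistoia M (2025) On speedups for convex optimization via quantum dynamics. arXiv:2503.24332.

Cornelissen A, Hamoudi Y, Jerbi S (2022) Near-optimal quantum algorithms for multivariate mean estimation. *Proc. STOC*.

Filip R, Marek P, Andersen UL (2005) Measurement-induced continuous-variable quantum interactions. *Phys. Rev. A* 71:042308.

Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proc. SODA*.

Gilyén A, Arunachalam S, Wiebe N (2019) Optimizing quantum optimization algorithms via faster quantum gradient computation. *Proc. SODA*.

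Golub GH, Overton ML (1988) The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.* 53:571–593.

Hong M, Lee JD, Yu Q (2026) Hessian-dependent sample complexity in zeroth-order stochastic optimization: Suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429.

Jordan SP (2005) Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95:050501.

Kapralov M, Lee YT, Musco C, Musco C, Sidford A (2017) Single pass spectral sparsification in dynamic streams. *SIAM J. Comput.* 46:456–477.

Karimireddy SP, Stich SU, Jaggi M (2018) Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Kiefer J, Wolfowitz J (1952) Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23:462–466.

Kothari R, O'Donnell R (2023) Mean estimation when you have the source code; or, quantum Monte Carlo methods. *Proc. SODA*. arXiv:2208.07544.

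Li T, Zhang R (2022) Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. *Proc. NeurIPS*.

Marsden A, O'Carroll L, Sidford A, Zhang C (2025) Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Rajaraman N, Han Y (2026) The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

Sidford A, Zhang C (2023) Quantum speedups for stochastic optimization. *Proc. NeurIPS*.

Spall JC (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37:332–341.

Spielman DA, Teng S-H (2014) Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35:835–885.

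Zhang H, Wu W, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
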